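# Necessary and Sufficient Conditions for Posterior Consistency and Rates in Bayesian Quantile Regression with the Asymmetric Laplace Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sriram, Ramamoorthi and Ghosh (2013) showed that the posterior built from the asymmetric Laplace distribution (ALD) concentrates at the true quantile regression coefficients when the covariates are bounded and balanced and the errors are independent with finite variance. We replace these sufficient conditions by necessary and sufficient ones. For an arbitrary fixed design, we determine exactly which rates, almost sure and in probability, are guaranteed by a lower bound on the prior mass of small balls. The errors need no moments and may be dependent. As a consequence, we characterize the designs for which every prior with the truth in its support is consistent. For bounded covariates, all priors with a density that is continuous and positive near the truth are consistent if and only if the smallest eigenvalue of the Gram matrix grows faster than $\log n$. Mere divergence of this eigenvalue does not give almost sure consistency, even for the flat prior.

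**Keywords:** Asymmetric Laplace density, Bayesian quantile regression, Fixed design, Misspecified models, Posterior contraction

## 1 Introduction

Linear quantile regression (Koenker and Bassett 1978) writes the response as $Y_i=x_i^T\theta_0+Z_i$, where $x_i=(1,X_i^T)^T\in\mathbb R^p$ is non-random and $Z_i$ has $\tau$th quantile zero. The Bayesian method of Yu and Moyeed (2001) combines a prior $\Pi$ with the ALD working density $\tau(1-\tau)\exp\{-\rho_\tau(y-x_i^T\theta)\}$, where $\rho_\tau(z)=z(\tau-I\{z\le0\})$. We regard the prior as a measure in $u=\theta-\theta_0$. The posterior is then

$$\Pi_n(du)\propto e^{-L_n(u)}\,\Pi(du),\qquad L_n(u)=\sum_{i=1}^n\{\rho_\tau(Z_i-x_i^Tu)-\rho_\tau(Z_i)\}.\tag{1}$$

The errors will seldom follow the ALD, so one wants to know for which radii $\Delta_n$

$$\Pi_n(|u|\ge\Delta_n)\to0.\tag{2}$$

Sriram, Ramamoorthi and Ghosh (2013, corrected 2017), henceforth SRG, studied (2) for independent errors under second moment conditions. Their covariates are bounded, with a positive fraction well separated on each side of a centre. They proved almost sure consistency for every prior with $\theta_0$ in its support. For priors with a density that is continuous and positive near $\theta_0$, they obtained the rates $n^{-\delta}$, $\delta<1/2$, almost surely, and $\sqrt{\log n/n}$ in probability.

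Sriram and Ramamoorthi (2018) removed this logarithm, assuming bounded covariates, a bounded parameter space and a bounded prior density. Root-$n$ results under regular designs also follow from Chernozhukov and Hong (2003), Kleijn and van der Vaart (2012) and Syring and Martin (2023). Nonlinear quantile functions are treated by Sriram and Ramamoorthi (2014) and Ramamoorthi et al. (2015). These works give sufficient conditions, and in their linear quantile regression results the information grows like $n$ in every direction.

Irregular designs have mostly been studied for point estimators: see Lai et al. (1979) and Lai and Wei (1982) for least squares, and Chen et al. (1993) for least absolute deviations. In Gaussian regression, Sparks et al. (2015) characterize consistency under $g$-priors, and Vollmer (2013) gives an example of inconsistency with a discrete prior.

In this paper we ask what is necessary as well as sufficient for (2). Theorem 1 gives the exact set of designs for which the consistency theorem of SRG is true. It follows from theorem 2, which settles (2) in both modes of convergence for every design when the prior is specified through its small ball mass. Theorem 3 treats priors with densities. To our knowledge, no such characterization was available for this posterior.

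We borrow several tools. The use of convexity follows Pollard (1991), and identity (8) is from Knight (1998). Counting the observations that dominate a direction recalls the breakdown analysis of He et al. (1990). Lemma 4 is a form of a strong law of Buldygin and Solntsev (1987), which we prove for completeness.

Section 2 states the results and section 3 applies them. The proofs are in section 4. Section 5 allows a prior on the ALD scale, and section 6 concludes.

## 2 Assumptions and Main Results

Throughout, $p$ is fixed, the $x_i$ span $\mathbb R^p$, and $n$ is large enough for $S_n=\sum_{i\le n}x_ix_i^T$ to be invertible. Let $\lambda_n$ be the smallest eigenvalue of $S_n$, and put

$$\|u\|_n^2=u^TS_nu,\qquad A_n=\sum_{i\le n}|x_i|\ge n,\qquad B_r=\{|u|\le r\},\qquad q=\min(\tau,1-\tau).$$

There is a single assumption on the true distribution. Let $F_i$ be the conditional distribution function of $Z_i$ given $Z_1,\dots,Z_{i-1}$.

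**Assumption 1:** There is $c>0$ such that, almost surely, $F_i(s)\ge\tau+cs$ and $F_i(-s)\le\tau-cs$ for all $i$ and all $0<s\le1$.

For independent errors this follows from assumption 3(ii) of SRG. It allows atoms and arbitrarily heavy tails. The second assumption describes the priors.

**Assumption 2:** $\int e^{-a|u|}\,\Pi(du)<\infty$ for some $a>0$, and $\Pi$ belongs to one of the following classes.

- (2a) $\mathcal P$: $\Pi(B_r)>0$ for every $r>0$.
- (2b) $\mathcal P_\phi$: $\inf_{0<r\le1}e^{\phi(r)}\Pi(B_r)>0$. Here $\phi$ is a finite, non-increasing, right-continuous function on $(0,1]$ with $\phi(r)\ge\log(1/r)$.
- (2c) $\mathcal D$: $\Pi$ has a Lebesgue density that is continuous and positive near $0$. The subclass with bounded density is $\mathcal D_b$.

The integrability condition holds for every prior whose posterior is proper for some $n$, because $L_n(u)\le A_n|u|$. Conversely, it makes the posterior proper once $q\sqrt{\lambda_n}\ge a$. The bound $\phi(r)\ge\log(1/r)$ holds, up to an additive constant, whenever the class contains a prior with a bounded density.

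Let $1\ge\Delta_1\ge\Delta_2\ge\dots>0$. We say that these radii are *attained* on a class of priors, almost surely or in probability, if (2) holds in that mode for every prior in the class and every error sequence satisfying assumption 1. The class is *consistent* if every constant radius is attained.

The first theorem involves two conditions on the design:

- (B1) $\limsup_n A_n/n<\infty$;
- (B2) $\liminf_n n^{-1}\sum_{i\le n}|x_i^Tu|>0$ for every $u\ne0$.

Let $K_k(\eta)$ be the smallest size of a set $J\subseteq\{1,\dots,2^k\}$ with $\sum_{i\in J}|x_i|\ge\eta2^k$. Here and below, $\min\emptyset=\infty$.

**Theorem 1.**

*(a) The class $\mathcal P$ is consistent in probability if and only if (B1) and (B2) hold and $|x_n|/n\to0$.*

*(b) It is consistent almost surely if and only if (B1) and (B2) hold and $\sum_k2^{-K_k(\eta)}<\infty$ for every $\eta>0$.*

To describe rates, let $h$ be Huber's function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. Define

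$$H_n(u)=\sum_{i\le n}h(x_i^Tu),\qquad \kappa_n=\min_{|u|=\Delta_n}H_n(u),\qquad \omega_n=\max_{|u|=\Delta_n}\frac{\|u\|_n}{H_n(u)}.\tag{3}$$

Thus $\kappa_n$ measures the weakest signal at distance $\Delta_n$, and $\omega_n$ the largest ratio of noise to signal. Let $N_{m,n}(\eta)$ be the smallest size of a set $J\subseteq\{m+1,\dots,n\}$ such that

$$\sum_{i\in J}|x_i^Tu|\ge\eta H_n(u)\quad\text{for some } u \text{ with } |u|=\Delta_n.$$

The prior enters through $\psi(t)=\inf_{0<r\le1}\{\phi(r)+tr\}$, which satisfies $\log t\le\psi(t)=o(t)$. A *partition* is a sequence of integers $0=n_0<n_1<\cdots$.

**Theorem 2.** *Let the design and the radii be arbitrary.*

*(a) The radii are attained in probability on $\mathcal P_\phi$ if and only if $\kappa_n/\psi(A_n)\to\infty$ and $\omega_n\to0$.*

*(b) They are attained almost surely on $\mathcal P_\phi$ if and only if $\kappa_n/\psi(A_n)\to\infty$ and*

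$$\sum_j2^{-N_{n_{j-1},n_j}(\eta)}<\infty\quad\text{for every partition and every }\eta>0.\tag{4}$$

A prior with a density can do better than its small ball mass suggests.

**Theorem 3.**

*(a) For any design, the radii are attained on $\mathcal D_b$ in probability if $\omega_n\to0$, and almost surely if $\omega_n^2\log\log A_n\to0$. Both statements hold on $\mathcal D$ if also $\min_{|u|=1}H_n(u)/\log A_n\to\infty$.*

*(b) For bounded covariates, the radii are attained in probability on $\mathcal D_b$ if and only if $\lambda_n\Delta_n^2\to\infty$. They are attained in probability on $\mathcal D$ if and only if, in addition, $\lambda_n/\log n\to\infty$.*

*(c) For bounded covariates, radii of order $O(\sqrt{\log\log n/n})$ are never attained almost surely on $\mathcal D_b$.*

*(d) There are bounded covariates with $\lambda_n\sim\log\log n$, and bounded independent errors satisfying assumption 1, for which almost sure consistency fails for every prior in $\mathcal D$.*

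**Remark 1.** The necessity proofs use only proper priors and independent errors with densities that satisfy assumption 3(ii) of SRG. The characterizations therefore also hold within that smaller setting. Monotonicity of the radii is not used for sufficiency.

## 3 Applications

### 3.1 Balanced Designs

Suppose that (B2) holds and $\sum_{i\le n}|x_i|^2=O(n)$. This covers the designs of SRG. Then $|x_n|=O(\sqrt n)$, so $K_k(\eta)$ grows geometrically. Theorem 1 thus gives their consistency theorem without bounded covariates, independence, moments or a finite Kullback–Leibler divergence.

By lemma 1(c) below, $\kappa_n\asymp n\Delta_n^2\asymp\omega_n^{-2}$. For any $M_n\to\infty$, priors in $\mathcal D$ therefore attain $M_n/\sqrt n$ in probability and $M_n\sqrt{\log\log n/n}$ almost surely. The first statement contains the linear result of Sriram and Ramamoorthi (2018). The second improves the almost sure rate of SRG to the order known for $M$-estimators (He and Wang 1995), and it is sharp by theorem 3(c).

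The proof in SRG uses the prior density only through a polynomial lower bound on $\Pi(B_r)$. For $\phi(r)=p\log(1/r)$, theorem 2 requires $n\Delta_n^2/\log n\to\infty$. Their logarithm is thus unavoidable given only that information.

### 3.2 Bounded Unbalanced Designs

If $|x_i|\le M$, then

$$\|u\|_n^2/(2M)\le H_n(u)\le\|u\|_n^2/2\qquad(|u|\le1).\tag{5}$$

Hence $\kappa_n\asymp\lambda_n\Delta_n^2\asymp\omega_n^{-2}$ and $N_{m,n}(\eta)\ge\eta\kappa_n/M$. Both parts of theorem 2 reduce to $\lambda_n\Delta_n^2/\psi(n)\to\infty$. We obtain the following exact conditions.

| Priors | Consistent if and only if | Mode |
|---|---|---|
| $\mathcal P$ | $\liminf\lambda_n/n>0$ | both |
| $\mathcal P_\phi$ with $\phi(r)=r^{-s}+\log(1/r)$, $s>0$ | $\lambda_n/n^{s/(s+1)}\to\infty$ | both |
| $\mathcal D$ | $\lambda_n/\log n\to\infty$ | both |
| $\mathcal D_b$ | $\lambda_n\to\infty$ | in probability |

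For example, if $X_i$ indicates a treatment given to $t_n=o(n)$ of the first $n$ subjects, then $\lambda_n\sim t_n$. The third row is the condition of Lai and Wei (1982) for least squares with adaptively chosen regressors. Here it is necessary for each bounded fixed design.

### 3.3 Unbounded Covariates

Let the $X_i$ be a realization of a non-degenerate i.i.d. sequence, independent of the errors. Then $\mathcal P$ is consistent, in either mode, exactly when $E|X_1|<\infty$. Indeed, this is equivalent to (B1), and it implies (B2). Also, if $E|x_1|I\{|x_1|>t\}<\eta/2$, the strong law gives $K_k(\eta)\ge\eta2^k/(2t)$ for large $k$.

The two modes can differ. Let $X_i=(-1)^i$, except that $b_k$ indices in $(2^{k-1},2^k]$ have $X_i=2^k/b_k$, where $1\le b_k\le k$ is non-decreasing. By theorem 1, $\mathcal P$ is consistent in probability exactly when $b_k\to\infty$, and almost surely exactly when $b_k/\log k\to\infty$.

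## 4 Details of the Proofs

We write $C$ for constants that do not depend on $n$. Differentiation gives

$$L_n(u)=\sum_{i\le n}\int_0^{x_i^Tu}(I\{Z_i\le s\}-\tau)\,ds.\tag{6}$$

So $L_n$ is convex and $A_n$-Lipschitz, with $L_n(0)=0$. The function $h(t)=\max_{|y|\le1}(yt-y^2/2)$ satisfies, for $0\le s\le1$,

$$s^2h(t)\le h(st)\le sh(t),\qquad h(t)\le\min(t^2/2,|t|),\qquad t^2\le2h(t)\max(1,|t|).\tag{7}$$

**Lemma 1.** *(a) $\omega_n^2\kappa_n\ge2$.*

*(b) $\|u\|_n\le3\omega_n\{\kappa_n+H_n(u)\}$ for all $u$.*

*(c) Under (B1) and (B2), there is $\beta>0$ such that $H_n(u)\ge\beta^2n|u|^2/2$ on $B_1$ for all large $n$.*

*Proof.* Let $v$ attain $\kappa_n$. Then $\omega_n\kappa_n\ge\|v\|_n\ge\sqrt{2\kappa_n}$, which gives (a).

By (7), $\|w\|_n\le\omega_nH_n(w)$ whenever $|w|\ge\Delta_n$. One of $w=v\pm u$ has $|w|\ge\Delta_n$. Convexity and (7) give $H_n(w)\le2\kappa_n+2H_n(u)$. Now (b) follows from $\|u\|_n\le\|v\|_n+\|w\|_n$.

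Under (B1), the functions $n^{-1}\sum_{i\le n}|x_i^Tu|$ have a common Lipschitz constant. By (B2) and compactness, they eventually exceed some $\beta\in(0,1]$ on the whole unit sphere. Using $h(t)\ge y|t|-y^2/2$ with $y=\beta|u|$ gives (c). □

The next lemma compares every error sequence with a least favourable one.

**Lemma 2.** *Under assumption 1, an enlarged probability space carries i.i.d. uniform variables $V_i$ on $(0,1)$ such that, almost surely, for all $n$ and $u$,*

$$L_n(u)\ge L_n^*(u):=\sum_{i\le n}T_i(x_i^Tu),\qquad T_i(t)=\int_0^t\big(I\{V_i\le\tau+ch'(s)\}-\tau\big)\,ds.$$

*Moreover, $EL_n^*(u)=cH_n(u)$ and $\operatorname{Var}L_n^*(u)\le\|u\|_n^2$.*

*Proof.* Take i.i.d. uniforms $V_i'$ independent of the errors, and set $V_i=F_i(Z_i-)+V_i'\{F_i(Z_i)-F_i(Z_i-)\}$. This is the distributional transform (Rüschendorf 2009): given $(Z_j,V_j')_{j<i}$, the variable $V_i$ is uniform and $Z_i=F_i^{-1}(V_i)$ almost surely. Hence the $V_i$ are i.i.d., and $I\{Z_i\le s\}=I\{V_i\le F_i(s)\}$.

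By assumption 1, $F_i(s)\ge\tau+ch'(s)$ for $s>0$, with the reverse inequality for $s<0$. The comparison follows from (6). Finally, $ET_i(t)=ch(t)$ and $|T_i(t)|\le|t|$. □

The bound is attained. For $0<c\le q/2$, define

$$Z_i^*=\begin{cases}(V_i-\tau)/c,&|V_i-\tau|\le c,\\ 2|x_i|(V_i-\tau)/c,&\text{otherwise.}\end{cases}$$

These errors satisfy assumption 1, and for them $L_n=L_n^*$ on $B_2$. To *compress* $Z_i^*$ on one side of zero is to multiply its values on that side by a positive constant so small that they lie within $2^{-i}$ of zero. This preserves assumption 1.

Put $\xi_i=\tau-I\{V_i\le\tau\}$ and $W_n=\sum_{i\le n}\xi_ix_i$. For the errors $Z_i^*$, compressed or not, (6) gives

$$L_n(u)=-W_n^Tu+R_n(u),\qquad R_n(u)=\sum_{i\le n}(|x_i^Tu|-|Z_i|)_+\,I\{Z_i\,x_i^Tu>0\}\ge0.\tag{8}$$

Without compression, the $i$th term of $R_n(u)$ has mean $ch(x_i^Tu)$ for $u\in B_2$.

Let $\varepsilon_i$ be independent random signs and $\zeta_n=\sum_{i\le n}\varepsilon_ix_i$. We use symmetrization and the contraction principle (Ledoux and Talagrand 1991, lemma 6.3 and theorem 4.12) in the following form. If the $f_i$ are independent random 1-Lipschitz functions with $f_i(0)=0$, the set $\mathcal T\subset\mathbb R^m$ is bounded, and $\Phi\ge0$ is convex and increasing, then

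$$E\Phi\Big(\sup_{t\in\mathcal T}\Big|\sum_i\{f_i(t_i)-Ef_i(t_i)\}\Big|\Big)\le E\Phi\Big(4\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|\Big).\tag{9}$$

Write $G_n=L_n^*-cH_n$ and $\ell_n=\log\log A_n$.

**Lemma 3.** *(a) For $r,t>0$,*

$$P\Big(\max_{n\le m}\sup_{\|u\|_m\le r}|G_n(u)|>rt\Big)\le5^pe^{-t^2/128}.$$

*(b) Almost surely, for all large $n$, we have $|G_n(u)|\le70\sqrt{\ell_n}\max(1,\|u\|_n)$ whenever $\|u\|_n\le A_n$, and $|W_n^Tu|\le70\sqrt{\ell_n}\|u\|_n$ for all $u$.*

*Proof.* A $1/2$-net of the unit sphere with at most $5^p$ points shows that $E\exp(s|S_m^{-1/2}\zeta_m|)\le5^pe^{2s^2}$. By (9),

$$E\exp\Big(s\sup_{\|u\|_m\le r}|G_m(u)|\Big)\le5^pe^{32s^2r^2}.$$

The supremum of $|G_n|$ over this fixed set is a submartingale in $n$. Doob's inequality with $s=t/(64r)$ gives (a).

For (b), let $I_j=\{n:2^{j-1}\le\det S_n<2^j\}$. Since $|x_i|\ge1$, we have $A_n/C\le\det S_n\le A_n^{2p}$. So $I_j$ is finite and $j\asymp\log A_n$ on it. If $n\in I_j$ and $m=\max I_j$, the eigenvalues of $S_n^{-1}S_m$ are at least 1 and have product at most 2. Thus $\|u\|_m\le\sqrt2\|u\|_n$.

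Apply (a) with this $m$, with $t^2=512\log j$, and with $r=2^l$ for $1\le l\le j^2$. The probabilities are summable over $j$ and $l$. Choosing the least $l$ with $2^l\ge\|u\|_m$ gives the first claim by the Borel–Cantelli lemma. The argument also applies with $c=0$, when $G_n(u)=-W_n^Tu$. Homogeneity then gives the second claim. □

The following lemma passes from increments over disjoint blocks to whole sums. It needs no monotonicity of the normalization.

**Lemma 4.** *Let $y_n\to0$ in $\mathbb R^p$. Suppose that $\sum_jP\{|y_{n_j}^T(\zeta_{n_j}-\zeta_{n_{j-1}})|>\eta\}<\infty$ for every partition and every $\eta>0$. Then $y_n^T\zeta_n\to0$ almost surely.*

*Proof.* Call a sequence $y_n\to0$ *good* if, for every partition,

$$\max_{n_{j-1}\le i\le n_j}|y_{n_j}^T(\zeta_{n_j}-\zeta_i)|\to0\quad\text{almost surely.}$$

The given sequence is good by Lévy's inequality. Sums of good sequences are good, and so are their products with bounded scalar sequences.

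Next, let $(m_j)$ be a partition, and let $\bar n$ be the least $m_j$ exceeding $n$. If $(y_n)$ is good, then so is $(y_{\bar n})$. To see this, take a partition $(n_k)$ and list the distinct values of $\bar n_k$ as $s_1<s_2<\cdots$. If $\bar n_k=s_l$, then $[n_{k-1},n_k]\subseteq[s_{l-2},s_l]$. It remains to apply goodness to the partitions formed by the even and the odd terms of $(s_l)$.

We prove the conclusion for all good sequences, by induction on the number of coordinates that are not eventually zero. If there are none, it is trivial. Otherwise let $a_n$ be such a coordinate of $y_n$. Starting from $m_0=0$, define

$$\alpha_j=\max_{n>m_{j-1}}|a_n|,\qquad m_j=\max\{n:|a_n|\ge\alpha_j/2\},\qquad z_j=(\alpha_j/a_{m_j})\,y_{m_j}.$$

Then $\alpha_{j+1}\le\alpha_j/2$, and the chosen coordinate of $z_j$ is $\alpha_j$.

Consider the sequence equal to $z_{j+1}-(\alpha_{j+1}/\alpha_j)z_j$ at time $m_j$ and to zero at other times. It is good by the closure properties above, and its chosen coordinate vanishes. The induction hypothesis and goodness give, almost surely,

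$$z_{j+1}^T\zeta_{m_{j+1}}=z_{j+1}^T\zeta_{m_j}+o(1)=(\alpha_{j+1}/\alpha_j)\,z_j^T\zeta_{m_j}+o(1).$$

Hence $z_j^T\zeta_{m_j}\to0$, and by goodness $\max_{m_{j-1}<n\le m_j}|z_j^T\zeta_n|\to0$.

Finally, the sequence $y_n-(a_n/\alpha_j)z_j$, for $m_{j-1}<n\le m_j$, is good and its chosen coordinate vanishes. A second use of the induction hypothesis completes the proof. □

Let $\Omega_n$ be the event that $L_n(u)\ge c\kappa_n/2$ for all $u$ with $|u|=\Delta_n$.

**Proposition 1.** *Let assumption 1 hold.*

*(a) If $\omega_n\to0$, then $P(\Omega_n)\to1$.*

*(b) If $\omega_n^2\ell_n\to0$, then almost surely $\Omega_n$ occurs for all large $n$.*

*(c) The conclusion of (b) also holds if $\kappa_n/\log A_n\to\infty$ and (4) holds.*

*Proof.* Each $u$ with $|u|=\Delta_n$ equals $tw$ for some $t\ge1$ and some $w\in B_1$ with $H_n(w)=\kappa_n$. By convexity and lemma 2, $\Omega_n$ occurs if $|G_n(w)|\le c\kappa_n/2$ for all such $w$. Lemma 1 gives $\|w\|_n\le6\omega_n\kappa_n$, and also $\omega_n\kappa_n\to\infty$ when $\omega_n\to0$. Parts (a) and (b) now follow from the corresponding parts of lemma 3.

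For (c), we show that $\max_{|u|=\Delta_n}|G_n(u)|/H_n(u)\to0$ almost surely. Split $T_i=f_i+g_i$, where

$$f_i(t)=\int_0^t\big(I\{V_i\le\tau+c\operatorname{sgn}s\}-\tau\big)\,ds.$$

Both parts are 1-Lipschitz. The function $f_i$ is positively homogeneous, and $g_i(t)^2\le\min(t^2,1)\le2h(t)$.

*The bounded part.* For fixed $u$ with $|u|=\Delta_n$, Hoeffding's inequality gives

$$P\Big\{\Big|\sum_{i\le n}(g_i-Eg_i)(x_i^Tu)\Big|>\eta H_n(u)\Big\}\le2e^{-\eta^2\kappa_n/4}.$$

The sphere has a $1/A_n$-net with at most $(3A_n)^p$ points. Moving to the nearest net point changes the sum and $H_n$ by at most 2. Since $\sum_nA_n^pe^{-\eta^2\kappa_n/4}<\infty$, this part is almost surely $o(H_n(u))$, uniformly on the sphere.

*The linear sum.* We claim that $D_n=\max_{|u|=\Delta_n}|\zeta_n^Tu|/H_n(u)\to0$ almost surely. Among the vectors $u/H_n(u)$ with $|u|=\Delta_n$, choose $p$ whose determinant is largest in absolute value. By Cramer's rule, every other such vector is a combination of these with coefficients in $[-1,1]$. It therefore suffices to check the hypothesis of lemma 4 for any sequence $y_n=u_n/H_n(u_n)$ with $|u_n|=\Delta_n$. Note that $|y_n|\le1/\kappa_n\to0$.

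Fix a block $(m,n]$ of a partition, and put $H=H_n(u_n)$ and $N=N_{m,n}(\eta)$. By (4), $N\ge2$ for all but finitely many blocks. If $N=\infty$, the numbers $|x_i^Tu_n|$ in the block sum to less than $\eta H$. Otherwise the largest $N-1$ of them sum to less than $\eta H$, and each of the rest is at most $\eta H/(N-1)$. By (7), the squares of the rest sum to at most $2H\max\{1,\eta H/(N-1)\}$. In either case, Hoeffding's inequality gives

$$P\{|y_n^T(\zeta_n-\zeta_m)|>\eta+2\sqrt\eta\}\le2e^{-\eta\kappa_n}+2e^{1-N}.$$

This is summable over the blocks, which proves the claim.

*The homogeneous part.* The variable $D=\max_{m\le n\le m'}D_n$ is the norm of a Rademacher sum. Kahane's inequality (Ledoux and Talagrand 1991, theorem 4.7) gives $ED^2\le C(ED)^2$ with a universal $C$. By the Paley–Zygmund inequality, $P(D\ge ED/2)\ge1/(4C)$. The claim therefore implies $E\sup_{n\ge m}D_n\to0$.

Apply (9) to the vectors with entries $x_i^Tu\,I\{i\le n\}/H_n(u)$, for $m\le n\le m'$ and $|u|=\Delta_n$. Using homogeneity and letting $m'\to\infty$,

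$$E\sup_{n\ge m}\max_{|u|=\Delta_n}\frac{|\sum_{i\le n}(f_i-Ef_i)(x_i^Tu)|}{H_n(u)}\le4E\sup_{n\ge m}D_n\to0.$$

The supremum decreases in $m$, so it tends to zero almost surely. □

The next lemma turns bounds on $L_n$ into bounds on the posterior. Part (b) is a standard property of log-concave functions.

**Lemma 5.** *(a) Let $\Pi\in\mathcal P_\phi$ and $\kappa_n\to\infty$. For large $n$, on $\Omega_n$,*

$$\Pi_n(|u|\ge\Delta_n)\le C\exp\{\psi(A_n)-c\kappa_n/4\}.$$

*(b) Let $\mathcal C$ be convex, $u^*\in\mathcal C$ and $U\subseteq\mathcal C$. If $L_n\ge L_n(u^*)+t$ on $U$, then*

$$\int_Ue^{-L_n}\,du\le2^pe^{-t/2}\int_{\mathcal C}e^{-L_n}\,du.$$

*Proof.* On $\Omega_n$, convexity gives $L_n(u)\ge c\kappa_n|u|/(2\Delta_n)\ge c\kappa_n(1+|u|)/4$ for $|u|\ge\Delta_n$. By assumption 2, the numerator of the posterior probability is at most $Ce^{-c\kappa_n/4}$. The denominator is at least $\sup_{r\le1}e^{-A_nr}\Pi(B_r)\ge e^{-\psi(A_n)}/C$.

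For (b), convexity gives $L_n\{(u+u^*)/2\}\le L_n(u)-t/2$ on $U$. Integrate and change variables. □

We now turn to necessity. The *weight* of a set will mean the integral of $e^{-L_n}$ over it with respect to the prior.

**Proposition 2.** *If the radii are attained in probability on $\mathcal P_\phi$, then $\kappa_n/\psi(A_n)\to\infty$ and $\omega_n\to0$.*

*Proof.* Given $n_1<n_2<\cdots$ and points with $\Delta_{n_k}\le|v_k|\le1$, put

$$\nu=\sum_{k\ge2}\exp(-2A_{n_{k-1}})\,\delta_{v_k}.$$

At time $n=n_k$, only the atoms $v_l$ with $l>k$ can lie in $\{|u|<\Delta_n\}$. Since $|L_n(v_l)|\le A_n$ and $A_{m+1}\ge A_m+1$,

$$\int_{|u|<\Delta_n}e^{-L_n}\,d\nu\le2e^{-A_n}.\tag{10}$$

*Step 1.* We claim that if $\Delta_n\le|w_n|\le1$ and $H_n(w_n)\le b_n\to\infty$ along a subsequence, then $\|w_n\|_n=o(b_n)$ along it.

Otherwise there are $\eta>0$ and $v_k=w_{n_k}$ with $s_k=\|v_k\|_{n_k}\ge\eta b_{n_k}$ and $A_{n_{k-1}}=o(s_k)$. Use the errors $Z_i^*$ and the prior $\delta_0+\nu\in\mathcal P_\phi$, and write $n=n_k$.

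The variable $W_n^Tv_k/s_k$ has mean zero, variance $\tau(1-\tau)$ and fourth moment at most 3. By the Hölder and Paley–Zygmund inequalities, it exceeds some $\gamma=\gamma(\tau)>0$ with probability at least $\gamma$. Also $ER_n(v_k)\le cs_k/\eta$. For $c\le\eta\gamma^2/4$, Markov's inequality shows that $L_n(v_k)\le-\gamma s_k/2$ with probability at least $\gamma/2$.

On this event the weight of $v_k$ tends to infinity, while $\{|u|<\Delta_n\}$ has weight at most 3. This contradicts (2).

*Step 2.* Suppose that $\kappa_{n_k}\le B\psi_k$ along a subsequence, where $\psi_k=\psi(A_{n_k})\to\infty$. Again write $n=n_k$, and let $v_k$ attain $\kappa_n$. After thinning, we may assume that $A_{n_{k-1}}=o(\psi_k)$, and that one coordinate vector $e$ has $\sum_{i\le n}|x_i^Te|\ge A_n/p$ for all $k$. Step 1 gives

$$\|e\|_n=o(A_n),\qquad\|v_k\|_n=o(\psi_k).$$

Let $J_k$ consist of those $i\in(n_{k-1},n_k]$ with $x_i^Te\ne0$ and $(x_i^Te)(x_i^Tv_k)\le0$. Changing the sign of $v_k$ if necessary, $\sum_{i\in J_k}|x_i^Te|\ge A_n/(3p)$ for large $k$. For each $k$ and each $i\in J_k$, compress $Z_i^*$ on the side of $x_i^Te$. This makes $L_n$ steep along $e$ without changing these terms at $v_k$.

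Take the prior $\mu+\nu\in\mathcal P_\phi$, where $\mu$ lives on $\{re:0<r\le1\}$ and $\mu(B_r)=e^{-\phi(r)}$. By (8), for all $r\ge0$,

$$L_n(re)\ge r\Big(\sum_{i\in J_k}|x_i^Te|\,I\{\xi_i\,x_i^Te>0\}-W_n^Te\Big)-1.$$

The bracket has mean at least $qA_n/(3p)$ and standard deviation at most $2\|e\|_n$. With probability tending to one it exceeds $\beta A_n$, where $\beta=q/(6p)$ does not depend on $c$.

For $r_k=\psi_k/(2A_n)$, the definition of $\psi$ gives $\phi(r_k)\ge\psi_k/2$. Splitting the integral at $r_k$, we obtain on this event

$$\int e^{-L_n}\,d\mu\le Ce^{-\beta\psi_k/2}.$$

By (10), the weight of $\{|u|<\Delta_n\}$ obeys a bound of the same form. On the other hand, compression affects only the first $n_{k-1}$ terms of $L_n(v_k)$, so

$$L_n(v_k)\le L_n^*(v_k)+A_{n_{k-1}}\le cB\psi_k+o_P(\psi_k).$$

The weight of $v_k$ is thus at least $\exp\{-cB\psi_k-o_P(\psi_k)\}$. For $c<\beta/(2B)$, the posterior probability in (2) tends to one in probability along $n_k$. This contradiction shows that $\kappa_n/\psi(A_n)\to\infty$.

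*Step 3.* Now $\kappa_n\to\infty$. Apply step 1 with $w_n$ attaining $\omega_n$ and $b_n=H_n(w_n)$ to get $\omega_n\to0$. □

**Proposition 3.** *If the radii are attained almost surely on $\mathcal P_\phi$, then (4) holds.*

*Proof.* By proposition 2, $\omega_n\to0$ and $\kappa_n/\log n\to\infty$. Suppose that (4) fails for a partition $(n_j)$.

Keeping the largest terms of an optimal set shows that $N_{m,n}(\eta/d)\le N_{m,n}(\eta)/d+1$ for every positive integer $d$. We can therefore choose $\eta\le1$ so that $\sum_j(q/2)^{N_j}=\infty$, where $N_j=N_{n_{j-1},n_j}(\eta)$.

For finite $N_j$, choose a set $J_j\subseteq(n_{j-1},n_j]$ of size $N_j$ and a point with $|u_j|=\Delta_{n_j}$ such that

$$\sum_{i\in J_j}|x_i^Tu_j|\ge\eta b_j,\qquad b_j=H_{n_j}(u_j).$$

Put $\beta=q\eta/9$. Since $b_j/\log j\to\infty$, the indices with $N_j>\beta b_j$ contribute a convergent series, and we discard them.

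The points $u_j$ will be atoms of the prior, and we must prevent later atoms from outweighing earlier ones. Say that $j<l$ *conflict* if $\sum_{i\in J_j}h(x_i^Tu_l)>\beta b_l$. The sets $J_j$ are disjoint, so each $l$ conflicts with at most $1/\beta$ earlier indices. Greedy colouring splits the indices into finitely many classes without conflicts. Keep one class on which the series still diverges. For $j<l$ in this class,

$$\sum_{i\in J_j}|x_i^Tu_l|\le\beta b_l+N_j/2\le\beta(b_j+b_l).\tag{11}$$

Use the errors $Z_i^*$ with $c=\beta/4$, and the finite prior $\delta_0+\sum_le^{-3\beta b_l}\delta_{u_l}$, summed over this class.

Let $E_j$ be the event that, for every $i\in J_j$, the variable $V_i-\tau$ has the sign of $x_i^Tu_j$ and exceeds $c$ in absolute value. These events are independent and $P(E_j)\ge(q/2)^{N_j}$. Almost surely, infinitely many of them occur.

Write $n=n_j$, and let $\tilde W$ and $\tilde R$ be $W_n$ and $R_n(u_j)$ with the terms from $J_j$ omitted. Let

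$$E_j'=\{3\omega_n|S_n^{-1/2}\tilde W|\le\beta,\ \tilde R\le\beta b_j\}.$$

Since $E|S_n^{-1/2}\tilde W|^2\le p$ and $E\tilde R\le\beta b_j/4$, we have $P(E_j')\ge1/2$ for large $j$. Moreover, $E_j'$ is independent of $(E_l)_{l\ge j}$. Decomposing according to the last $E_j$ that occurs gives, for large $m$,

$$P\Big(\bigcup_{m\le j\le m'}(E_j\cap E_j')\Big)\ge\tfrac12P\Big(\bigcup_{m\le j\le m'}E_j\Big).$$

Hence $E_j\cap E_j'$ occurs infinitely often with probability at least $1/2$.

On $E_j\cap E_j'$, lemma 1(b) gives $|\tilde W^Tu|\le\beta\{b_j+H_n(u)\}$ for all $u$. The terms of $L_n(u_j)$ from $J_j$ sum to at most $-q\eta b_j=-9\beta b_j$. With (8) and (11), this yields

$$L_n(u_j)\le-6\beta b_j,\qquad L_n(u_l)\ge-2\beta(b_j+b_l)\quad(l>j).$$

So $u_j$ has weight at least $e^{3\beta b_j}$. The set $\{|u|<\Delta_n\}$ has weight at most $1+e^{2\beta b_j}\sum_le^{-\beta b_l}\le Ce^{2\beta b_j}$. Thus (2) fails with probability at least $1/2$. □

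We can now prove the theorems, starting with the most general.

**Proof of theorem 2.** Sufficiency follows from proposition 1(a) and (c), lemma 5(a) and $\psi(A_n)\ge\log A_n$. Necessity is given by propositions 2 and 3. □

**Proof of theorem 1.** Fix a constant radius. The class $\mathcal P$ is the union of the classes $\mathcal P_\phi$, as one sees by taking $\phi(r)=\log(1/r)+\log\{\Pi(B_1)/\Pi(B_r)\}$. We therefore need the conditions of theorem 2 for all $\phi$.

First, $\kappa_n/\psi(A_n)\to\infty$ for all $\phi$ if and only if $\liminf\kappa_n/A_n>0$. One direction follows from $\psi(t)=o(t)$. For the other we may assume $\kappa_n\to\infty$. Suppose that $r_k=\kappa_{n_k}/A_{n_k}\downarrow0$, with $\kappa_{n_k}$ increasing. Set $\phi(r)=\log(1/r)+\kappa_{n_k}$ on $[r_{k+1},r_k)$, and $\phi(r)=\log(1/r)$ on $[r_1,1]$. Then $\psi(A_{n_k})\ge\kappa_{n_k}$, so the condition fails for this $\phi$.

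Second, $\liminf\kappa_n/A_n>0$ is equivalent to (B1) and (B2). Lemma 1(c) gives one direction. For the other, $\kappa_n\le\sum_{i\le n}|x_i^Tu|$ for every unit vector $u$, and the intercept direction gives $\kappa_n\le n$.

Now assume (B1) and (B2), with $A_n\le an$. Then $H_n(u)\asymp n$ on the sphere. So $\omega_n\to0$ is equivalent to $\sum_{i\le n}|x_i|^2=o(n^2)$, which under (B1) is equivalent to $|x_n|=o(n)$. This proves (a).

For (b), note that $\max_{|u|=1}\sum_{i\in J}|x_i^Tu|$ lies between $p^{-1}\sum_{i\in J}|x_i|$ and $\sum_{i\in J}|x_i|$. In (4) we may therefore replace $N_{m,n}(\eta)$ by $N'_{m,n}(\eta)$, the least size of a set $J\subseteq(m,n]$ with $\sum_{i\in J}|x_i|\ge\eta n$.

In any partition, at most $2a/\eta$ blocks ending in $(2^{k-1},2^k]$ have finite $N'$, and each has $N'\ge K_k(\eta/2)$. So the series condition in (b) implies (4). Conversely, if $a2^{-d}\le\eta/2$, then $K_k(\eta)\ge N'_{2^{k-d},2^k}(\eta/2)$. Applying (4) to each residue class of $k$ modulo $d$ gives the series condition in (b). □

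**Proof of theorem 3.**

*(a)* Choose $r_0\le1$ such that the prior density is bounded above and away from zero on $B_{r_0}$. By (7), multiplying the radii by $r_0$ changes $\kappa_n$ and $\omega_n$ only by bounded factors. So we may assume $\Delta_n\le r_0$.

By lemma 1(a), $\kappa_n\to\infty$. On $\Omega_n$, lemma 5(b) with $u^*=0$ and $\mathcal C=\mathbb R^p$ gives, for large $n$,

$$\int_{|u|\ge\Delta_n}e^{-L_n}\,du\le2^{p+1}e^{-c\kappa_n/4}\int_{|u|<\Delta_n}e^{-L_n}\,du.$$

With proposition 1(a) and (b), this proves the result on $\mathcal D_b$. On $\mathcal D$, it disposes of the set $\{\Delta_n\le|u|\le r_0\}$.

For the remaining set, use the constant radius $r_0$, whose $\omega_n$ is no larger. We have $\mathcal D\subseteq\mathcal P_\phi$ for $\phi(r)=p\log(1/r)$, and then $\psi(A_n)\le p\log A_n+1$. Proposition 1, lemma 5(a) and the additional condition give $\Pi_n(|u|\ge r_0)\to0$ in the required mode.

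*(b)* Sufficiency follows from (a) and (5). For necessity, let $v_n$ be a unit eigenvector for $\lambda_n$.

Take the uniform prior on $B_3$ and i.i.d. normal errors with unit variance and $\tau$th quantile zero. Put $w_n=2\Delta_nv_n$ and $Q_n(w)=\int_{|u-w|<\Delta_n}e^{-L_n}\,du$. If (2) holds in probability, then

$$P\{Q_n(0)>Q_n(w_n)\}\to1,\qquad P\{Q_n(-w_n)>Q_n(0)\}\to0.$$

Replacing each $Z_i$ by $Z_i+x_i^Tw_n$ turns the first event into the second. Two normal laws with identity covariance are thus asymptotically separated. The distance $2\Delta_n\sqrt{\lambda_n}$ between their means must tend to infinity.

Next suppose that $\lambda_n\le B\log n$ along $n=n_k\ge e^k$. Take Lebesgue measure on $B_{1/2}$, and for each $k$ add mass $k^{-2}$ spread uniformly over the ball of radius $1/n_k$ about $\frac32v_{n_k}$. This prior lies in $\mathcal D$, and the added balls lie outside $B_1$. Use the errors $Z_i^*$ with $c<1/(4B)$.

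By Chebyshev's inequality, $L_n(\frac32v_n)\le2cB\log n$ with probability tending to one. The $k$th ball then has weight at least $n^{-2cB-o(1)}$. On $B_{1/2}$, lemma 3(b) and (5) give $L_n(u)\ge c\|u\|_n^2/(4M)-C\ell_n$. The weight of $B_{1/2}$ is therefore at most $Ce^{C\ell_n}(\det S_n)^{-1/2}\le n^{-1/2+o(1)}$. So (2) fails.

*(c)* In this part and the next, write $\ell=\log\log n\sim\ell_n$, $d_n=\sqrt{\ell/n}$ and $\gamma=\sqrt{\tau(1-\tau)}$. By the law of the iterated logarithm, the first coordinate of $W_n$ almost surely satisfies

$$\gamma\sqrt{n\ell}\le W_{n1}\le\sqrt{n\ell}\tag{12}$$

for infinitely many $n$. Conditioning on $(\xi_i)$ fixes these times. For the errors $Z_i^*$ and non-random $u_n^*\in B_2$, the conditional mean of $R_n(u_n^*)$ is at most $cH_n(u_n^*)/q$. By Markov's inequality and Fatou's lemma, with probability at least $1/2$ there are infinitely many $n$ at which both (12) and

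$$R_n(u_n^*)\le c\|u_n^*\|_n^2/q\tag{13}$$

hold.

Suppose $\Delta_n\le Bd_n$. Put $T=(71MB+2)/\gamma$, $c=q/T^2$ and $u_n^*=(Td_n,0,\dots,0)^T$. At these times, $L_n(u_n^*)\le(1-T\gamma)\ell$. By (8) and lemma 3(b), $L_n\ge-71MB\ell$ on $\{|u|<\Delta_n\}$ for large $n$. For the uniform prior on $B_1$, lemma 5(b) gives $\Pi_n(|u|<\Delta_n)\le2^pe^{-\ell/2}$, which tends to zero.

*(d)* Take $p=2$, and define

$$\mathcal I=\{\lceil e^{e^j}\rceil:j\ge1\},\qquad\mathcal J=\{\lfloor j^{3/2}\rfloor:j\ge7\}\setminus\mathcal I.$$

Set $X_i=1$ on $\mathcal I$, $X_i=-d_i$ on $\mathcal J$, and $X_i=0$ elsewhere. Then $\sum_{i\in\mathcal J}d_i^2<\infty$, $\sum_{i\le n}X_i^2=\ell+O(1)$ and $\sum_{i\le n}X_i=o(n^{1/4})$. Hence $\lambda_n\sim\ell$. The strong law on $\mathcal I$ and the convergence of $\sum_{i\in\mathcal J}\xi_id_i$ give $W_{n2}=o(\ell)$ almost surely.

Use the errors $Z_i^*$ with $c=q/2$, compressed on the positive side for $i\in\mathcal J$. Given $\Pi\in\mathcal D$, choose $r_0$ as in (a), and put $t=\min(\gamma/4,r_0/2)$ and $u_n^*=t(d_n,1)^T$.

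Since $d_i$ decreases on $\mathcal J$, we have $x_i^Tu_n^*\le0$ for $i\in\mathcal J$ with $i\le n$. Compression therefore leaves $R_n(u_n^*)$ unchanged. Also $\|u_n^*\|_n^2\le3t^2\ell$ for large $n$. At large times where (12) and (13) hold,

$$L_n(u_n^*)\le-t\gamma\ell+\tfrac32t^2\ell+o(\ell)\le-t\gamma\ell/2.$$

Now let $u=(u_1,u_2)^T$ with $|u|<\epsilon=t\gamma/12$. Almost surely, the number of $i\in\mathcal J\cap(n/2,n]$ with $\xi_i>0$ is of order $n^{2/3}$, so it eventually exceeds $W_{n1}$. Each such $i$ contributes at least $(u_1-2\epsilon d_n)_+-2^{-i}$ to $R_n(u)$. At the same times, therefore,

$$L_n(u)\ge-u_1W_{n1}-|W_{n2}|+W_{n1}(u_1-2\epsilon d_n)-1\ge-3\epsilon\ell=-t\gamma\ell/4.$$

Lemma 5(b) with $\mathcal C=B_{r_0}$ gives $\Pi_n(|u|<\epsilon)\le Ce^{-t\gamma\ell/8}$. Thus $\liminf_n\Pi_n(|u|<\epsilon)=0$ with probability at least $1/2$. □

## 5 A Prior on the Scale Parameter

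Suppose that the ALD has a scale $\sigma$ with a proper prior on $[\sigma_1,\sigma_2]\subset(0,\infty)$, independent of $\theta$. Given $\sigma$, the posterior of $u$ is (1) with $L_n/\sigma$ in place of $L_n$. The event $\Omega_n$ does not involve $\sigma$.

The bound in lemma 5(a) becomes $C\exp\{\psi(A_n/\sigma_1)-c\kappa_n/(4\sigma_2)\}$, and $\psi(A_n/\sigma_1)\le\max(1,1/\sigma_1)\psi(A_n)$. Lemma 5(b) holds with $t/\sigma_2$ in place of $t$. Both bounds are uniform in $\sigma$, and the marginal posterior of $u$ is a mixture of these conditional posteriors. Every sufficiency statement in theorems 1 to 3 therefore holds for the marginal posterior, still without moment conditions.

## 6 Conclusion

We have characterized the designs for which the misspecified ALD posterior is consistent under every prior supporting the truth, and the rates guaranteed by a given small ball mass, both almost surely and in probability. Moments of the errors play no part. The weakest signal must outgrow the cost $\psi(A_n)$ of the prior, and small groups of observations must not dominate any direction too often.

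The necessity statements concern classes of priors and error laws, so a particular pair may behave better. For priors with densities, two questions remain open: an exact criterion for unbounded designs, and exact almost sure rates for unbalanced designs.
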